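# A Sharp Sparsity Limit for Post-Selection Gaussian Mirrors under Independent Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional Gaussian mirror (GM) of Xing, Zhao and Liu adjusts exactly for Lasso selection. It is stated to control the false discovery rate (FDR) for well-conditioned designs with $p_1=o(n)$ strong signals. We determine its actual range for independent Gaussian covariates. We assume known noise variance, $p=\lfloor n^\omega\rfloor$ with $\omega>1$, strong signals numbering $\log n\le p_1=o(n/\log^3n)$, and a deterministic penalty that admits about $\rho p_1$ null variables.

In this setting GM asymptotically controls the FDR at every level if and only if $p_1=o(\sqrt{n/\log p})$. For $\sqrt{n/\log p}\ll p_1\ll\sqrt n$ and any nominal level $q$, the FDR is arbitrarily close to one when $\rho$ is large. For $p_1\gg\sqrt n$, no mirror statistic in a broad class has FDR of order $q$. A second Gaussian design gives FDR near one under the penalty, eigenvalue and signal conditions of the original theorem. In both designs, discarding most of the selection adjustment restores control over the whole sparsity range.

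## 1 Introduction

Variable selection in the linear model $y=X\beta+\epsilon$ is often posed as a multiple testing problem. Let $\mathcal S_0=\{j:\beta_j=0\}$ index the null predictors and $\mathcal S_1$ the others. A rule that reports $\hat{\mathcal S}_1$ has false discovery proportion and rate
$$
\mathrm{FDP}=\frac{|\hat{\mathcal S}_1\cap\mathcal S_0|}{|\hat{\mathcal S}_1|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].
$$

Barber and Candès (2015) controlled the FDR with statistics whose null signs are independent fair coins, so that the negative tail estimates the number of nulls in the positive tail. Xing, Zhao and Liu (2019), henceforth XZL, replaced independence by marginal symmetry and weak dependence. When $p>n$, their GM method runs the Lasso and corrects each statistic with the truncated normal pivots of Lee et al. (2016). Their Theorem 5 states that this controls the FDR asymptotically for strong signals, bounded covariance eigenvalues and $p_1=o(n)$.

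Zhang (2026) showed that symmetry alone does not suffice. The mirror threshold has limiting FDR $1/2$ for all-null equicorrelated Gaussian scores, and FDR near one in some factor models. Those examples prescribe the joint law of the scores. They leave open whether the GM statistics are weakly dependent when the covariates are.

Truncated normal pivots are known to give long confidence intervals (Liu, Markovic and Tibshirani, 2018; Kivaranovic and Leeb, 2021). The closest work to ours is Ota (2027), which treats independent Gaussian designs with $p$ proportional to $n$. There the sign constraints nearest the data converge to a Poisson process with Gaussian marks, and the fraction of selective intervals that cover has a random limit.

In this paper we find the sparsity at which such dependence sets in when $p\gg n$, and its effect on the FDR. A mirror statistic contains two pivots. The first faces the sign constraints and becomes dependent at $p_1\asymp\sqrt n$. Far above that point, its limit has the form found by Ota. The second faces the constraints of the *unselected* variables, which play no role in inference on selected coefficients. For independent covariates it becomes dependent earlier, at $p_1\asymp\sqrt{n/\log p}$.

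We obtain the joint limit of the two pivots, including at the critical points, and compare their tails within one realization. The comparison gives a necessary and sufficient condition for FDR control and a counterexample to Theorem 5 of XZL. Their least-squares results for $p<n$ are not at issue.

Section 2 describes the procedure and the designs. Section 3 gives the joint limit of the mirror statistics. Section 4 derives the limits of FDR control, Section 5 gives a repair, and Section 6 concludes. All proofs are in the Appendix.

**Notations.** We write $x_j$ for the $j$-th column of $X$, $X_S$ for the columns in $S$, $\mathbf e_j$ for a standard basis vector, and $p_1=|\mathcal S_1|$. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change between lines.

## 2 Gaussian Mirrors after Lasso Selection

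### 2.1 The mirror statistic

Let $\epsilon\sim N(0,I_n)$ be independent of $X$. We scale the columns to have norm close to one, so coefficients are $\sqrt n$ times those of XZL. Let
$$
b=\arg\min_{b'}\ \tfrac12\|y-Xb'\|^2+\lambda\|b'\|_1,\qquad r=y-Xb .
$$
Let $\hat{\mathcal S}$ be the support of $b$ and $P$ the projection on the span of $X_{\hat{\mathcal S}}$. The responses giving the same support and signs as $y$ form a polyhedron $\mathcal P$ (Lee et al., 2016). Its faces come from the signs of the selected coefficients and from the inequalities $|x_k^\top r|\le\lambda$, $k\notin\hat{\mathcal S}$.

For a unit vector $\mathbf u$, put $Z=\mathbf u^\top y$ and $d^\pm=\sup\{t\ge0:y\pm t\mathbf u\in\mathcal P\}$. The truncated normal pivot is
$$
U(\mathbf u)=\frac{\Phi(Z)-\Phi(Z-d^-)}{\Phi(Z+d^+)-\Phi(Z-d^-)}=\frac{I^-}{I^-+I^+},\qquad I^\pm=\int_0^{d^\pm}e^{\mp Zx-x^2/2}\,dx. \tag{1}
$$

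**Definition 1 (Post-selection GM).** For $j\in\hat{\mathcal S}$, let $\mathbf u_j$ be the normalized residual of $x_j$ on the other selected columns. Let $\mathbf o_j$ be the normalization of $(I-P)z_j$, with independent $z_j\sim N(0,I_n)$. Set
$$
A_j=|\Phi^{-1}(U(\mathbf u_j))|,\qquad B_j=|\Phi^{-1}(U(\mathbf o_j))|,\qquad M_j=A_j-B_j .
$$
At level $q\in(0,1)$, report the largest set $\{j:M_j\ge t\}$, $t>0$, such that
$$
\frac{\#\{j:M_j\le-t\}}{\#\{j:M_j\ge t\}\vee1}\le q. \tag{2}
$$

This is Algorithm 2 of XZL with the deterministic penalty used in their analysis. The sum and difference of their mirror coefficients are multiples of $\mathbf u_j^\top y$ and $\mathbf o_j^\top y$. We project $z_j$ and standardize each estimate, as their Lemma 3 and Theorem 2 require. Our proofs also allow the $\mathbf o_j$ to be orthonormalized by Gram–Schmidt, matching the proof of their Lemma 7.

### 2.2 Two Gaussian designs

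Let $W=(w_1,\dots,w_p)$ have independent $N(0,1/n)$ entries. The integer $\nu$ below will be the approximate number of nulls that the Lasso selects.

**Assumption 1.** For fixed $\omega>1$ and $\rho\in(0,\infty)$,
$$
p=\lfloor n^\omega\rfloor,\qquad \log n\le p_1=o(n/\log^3n),\qquad \frac{\nu}{p_1}\to\rho,\qquad \frac{\min_{j\in\mathcal S_1}\beta_j}{\sqrt{p_1\log p}}\to\infty .
$$
The design and penalty are one of the following.

* **Design I.** $X=W$, and $\lambda$ solves $2(p-p_1)\bar\Phi(\lambda)=\nu$. We put $\mathcal C=\mathcal S_0$.
* **Design II.** For a set $\mathcal C\subset\mathcal S_0$ of size $2\nu$, we have $x_k=w_k+p_1^{-1}\sum_{j\in\mathcal S_1}w_j$ if $k\in\mathcal C$, and $x_k=w_k$ otherwise. The penalty is $\lambda=C_0\sqrt{\log p}$ for a fixed $C_0>\sqrt2$.

In Design I, $\lambda\sim\sqrt{2\log(p/p_1)}$ for every $\rho$, and taking positive signals loses no generality. Design II includes the penalty in Lemma 5 of XZL, which is $C_0=2$ or $4$ according as their squared loss is divided by $n$ or $2n$. Columns are standardized in the population, up to a variance factor $1+1/p_1$ on $\mathcal C$ in Design II.

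In both cases $X=WK$, with $K=I$ or $K=I+p_1^{-1}\mathbf 1_{\mathcal S_1}\mathbf 1_{\mathcal C}^\top$. The operator norms of $K$ and $K^{-1}$ are at most $1+\sqrt{2\nu/p_1}$. The covariance $K^\top K$ therefore has eigenvalues bounded away from zero and infinity. The compatibility condition of XZL holds with probability tending to one by (6) below. Their signal strength condition implies ours.

## 3 The Joint Distribution of the Mirror Statistics

### 3.1 A random limit

Define the following quantities, and let $f$ be the density of $F$.

| | $\alpha$ | $a$ | $F$ |
|---|---|---|---|
| Design I | $\lambda$ | $\lambda$ | standard exponential |
| Design II | $0$ | $1$ | standard half-normal |

Put $\iota=\nu af(0)$. Passing to a subsequence if needed, we suppose that
$$
\kappa=\lim\frac{\iota}{a\sqrt n},\qquad \kappa'=\lim\frac{\iota}{\sqrt n}
$$
exist in $[0,\infty]$. Always $\kappa\le\kappa'$.

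These parameters compare two lengths. The smallest slacks of the constraints are of order $1/\iota$, and they change at rate $n^{-1/2}$ along $\mathbf u_j$ or $\mathbf o_j$. Other variables thus confine each estimate to a window of length about $\sqrt n/\iota$. Without that confinement, a selected null varies on scale $1/a$ along $\mathbf u_j$ and on scale one along $\mathbf o_j$.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Independently, take i.i.d. standard normals $g_k$ and $\xi\sim F$. Define
$$
Y^\pm=\max_k\frac{(\pm g_k)_+}{\Gamma_k},\qquad D^\pm=\frac1{Y^\pm},\qquad
U=\frac{F(\xi)-F(\xi-D^-/\kappa)}{F(\xi+D^+/\kappa)-F(\xi-D^-/\kappa)}. \tag{3}
$$
Here $U=F(\xi)$ if $\kappa=0$, and $U=Y^+/(Y^++Y^-)$ if $\kappa=\infty$. Construct $U'$ independently in the same way, using a second process $\Gamma'$ and $(\Phi,\kappa')$ in place of $(F,\kappa)$. Put $A=|\Phi^{-1}(U)|$ and $B=|\Phi^{-1}(U')|$. Let $\mu$ be the conditional law of $(A,B)$ given $(\Gamma,\Gamma')$.

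**Theorem 1.** *Under Assumption 1, $\mathbb P(\mathcal S_1\subset\hat{\mathcal S})\to1$, and $m=|\hat{\mathcal S}\cap\mathcal S_0|$ satisfies $m/\nu\to1$ in probability. The random measure*
$$
\mu_n=\frac1m\sum_{j\in\hat{\mathcal S}\cap\mathcal S_0}\delta_{(A_j,B_j)}
$$
*converges in distribution to $\mu$ in the weak topology. For $J$ drawn uniformly from $\mathcal S_1$, $A_J\to\infty$ in probability and $B_J$ converges in law to $B$.*

### 3.2 Imbalance of the two tails

The limiting fractions of selected nulls in the two tails are
$$
H^+(t)=\mu(A-B\ge t),\qquad H^-(t)=\mu(A-B\le-t).
$$
The estimate in (2) relies on these being close in the realized sample.

**Lemma 1.** *Almost surely, $H^\pm$ are continuous and positive on $[0,\infty)$, and the following hold.*

*(a) If $\kappa'=0$, then $H^+=H^-$ is strictly decreasing and $H^+(0)=1/2$.*

*(b) If $\kappa'>0$ and $\kappa<\infty$, then $H^-(t)/H^+(t)\to0$ as $t\to\infty$.*

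*(c) If $\kappa=\infty$, this ratio tends to $0$ on $\{\Gamma_1<\Gamma_1'\}$ and to $\infty$ on $\{\Gamma_1>\Gamma_1'\}$.*

In case (b), the far tail of the null statistics is almost entirely positive in almost every realization. This coexists with exact marginal symmetry because realizations with very small $\Gamma_1'$ make up the expected negative tail.

## 4 The Limits of FDR Control

**Theorem 2.** *Under Assumption 1, the procedure in Definition 1 satisfies the following.*

*(a) If $\kappa'=0$, then $\mathrm{FDP}\to\min\{q,\rho/(2+\rho)\}$ in probability.*

*(b) If $\kappa'>0$, then for every $\rho>0$,*
$$
\lim_{q\downarrow0}\ q^{-1}\liminf_{n\to\infty}\mathrm{FDR}=\infty. \tag{4}
$$

*(c) Fix the design, $\kappa'>0$ and $\kappa<\infty$. For all $q,\delta\in(0,1)$ there is a $\rho_0$ such that $\liminf_n\mathrm{FDR}\ge1-\delta$ whenever $\rho\ge\rho_0$.*

*(d) If $\kappa=\infty$, the conclusion of (c) holds with $1/2-\delta$ in place of $1-\delta$. Moreover $\limsup_n\mathrm{FDR}\le1/2+\varepsilon(q)$, where $\varepsilon(q)$ does not depend on $\rho$ and tends to zero with $q$.*

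Up to constants, $\iota$ is $p_1\sqrt{\log p}$ in Design I and $p_1$ in Design II. Applying (a) and (b) along subsequences gives the exact range of validity.

**Corollary 1.** *Under Assumption 1, $\limsup_n\mathrm{FDR}\le q$ for every $q\in(0,1)$ if and only if*
$$
p_1=o\big(\sqrt{n/\log p}\big)\ \text{ in Design I},\qquad p_1=o(\sqrt n)\ \text{ in Design II}.
$$

For a counterexample to Theorem 5 of XZL, take Design II with their penalty and signal strength, $\nu=\lfloor\sqrt n\rfloor$ and $p_1=\lfloor\nu/\rho\rfloor$. Then $\kappa=\kappa'=\sqrt{2/\pi}$, and their Assumptions 1 and 2(b) hold. By (c), for any $q$ there is a fixed $\rho$ for which $\liminf_n\mathrm{FDR}\ge0.99$.

Their theorem also asks that the limiting FDP be below $q$ at some threshold. By Theorem 1, the estimate in (2) and the true FDP at threshold $t$ converge in law to $Q^-(t)$ and $Q^+(t)$, where
$$
Q^\pm(t)=\frac{\rho H^\pm(t)}{1+\rho H^+(t)}. \tag{5}
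$$
Since $Q^+(t)\to0$, the requirement holds almost surely. It also holds when counts are replaced by their expectations. In Design I with $\sqrt{n/\log p}\ll p_1\ll\sqrt n$, which also falls under (c), it holds at a nonrandom threshold because $Q^+(t)\le2\rho\bar\Phi(t)$.

XZL deduce in their Lemma 8 that both tails share a nonrandom limit, and this is the conclusion that fails. It rests on their Lemma 7, which bounds covariances of the adjusted statistics by correlations of the untruncated estimates. That bound omits the dependence carried by the truncation limits.

One might hope to improve GM by combining the pivots differently or by lowering $q$ by a constant factor. The next result excludes both remedies for a broad class of statistics. It includes the difference, the signed maximum of Barber and Candès (2015), and the signed sum and product.

**Theorem 3.** *Suppose Assumption 1 holds and $p_1/\sqrt n\to\infty$. Let $\psi:[0,\infty)^2\to\mathbb R$ be measurable and bounded on bounded sets. Suppose that $\psi(x,x')\ge0$ for $x\ge x'$, and that $\psi(x,x')\to\infty$ as $x\to\infty$, locally uniformly in $x'>0$. Then rule (2) with $M_j=\psi(A_j,B_j)$ satisfies (4) for every $\rho>0$.*

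## 5 Restoring FDR Control

The dependence comes from constraints belonging to other variables. We therefore keep only the sign constraint of the variable under test, in the spirit of the reduced conditioning of Liu, Markovic and Tibshirani (2018). Let $\Omega^X=(X_{\hat{\mathcal S}}^\top X_{\hat{\mathcal S}})^{-1}$ and $Z_j=\operatorname{sign}(b_j)\mathbf u_j^\top y$, and define
$$
M_j^\circ=\left|\Phi^{-1}\!\left(\frac{\bar\Phi(Z_j)}{\bar\Phi\big(Z_j-|b_j|/(\Omega^X_{jj})^{1/2}\big)}\right)\right|-|\mathbf o_j^\top y| .
$$

**Theorem 4.** *Under Assumption 1, rule (2) applied to $M_j^\circ$ has $\mathrm{FDP}\to\min\{q,\rho/(2+\rho)\}$, and the fraction of signals it reports tends to one, both in probability.*

Giving up the finite-sample symmetry guarantee thus extends the valid range in these designs to $p_1=o(n/\log^3n)$.

## 6 Discussion

Exact selection adjustment makes each null statistic symmetric, but it ties all of them to the few constraints closest to the data. Neither independent covariates nor arbitrarily strong signals prevent this. In Design I the largest failures at small levels occur between the two thresholds, where only the noise pivot is affected.

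Our results are asymptotic and give no numerical value for $\rho_0$. They do not cover a cross-validated penalty or the recentered pivots that XZL suggest for practice. The positive statements are proved only for the two designs of Section 2.2.

## 7 Appendix

### 7.1 Auxiliary lemmas

Assumption 1 is in force throughout, so $\lambda^2\asymp\log p\asymp\log n$. Put $L=\sqrt{\nu\log p}$ and $R=\|r\|$. "With high probability" means with probability tending to one. The Lasso solution is almost surely unique (Tibshirani, 2013).

**Lemma 2.** *With high probability:*

*(a) $\|b-\beta\|+\|r-\epsilon\|\le CL$. Hence all signals are selected with positive signs, and $R^2/n=1+o(1/\log p)$.*

*(b) The selected nulls lie in $\mathcal C$ and $m=(1+o(1))\nu$. In Design II their signs are positive, and $\lambda-|x_k^\top r|\ge c\sqrt{\log p}$ for all nulls outside $\mathcal C$.*

*(c) The smallest eigenvalues of $X_{\hat{\mathcal S}}^\top X_{\hat{\mathcal S}}$ and $W_{\hat{\mathcal S}}^\top W_{\hat{\mathcal S}}$ exceed $c$. The vectors $(I-P)y/\sqrt n$ and $(I-P)w_k$, $k\notin\hat{\mathcal S}$, have norms $1+o(1)$ and pairwise inner products $o(1)$, uniformly.*

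**Proof.** Theorem 1 of Raskutti, Wainwright and Yu (2010) applies to a matrix with i.i.d. $N(0,\Sigma/n)$ rows. It states that, with probability at least $1-Ce^{-cn}$,
$$
\|X\Delta\|\ge\tfrac14\|\Sigma^{1/2}\Delta\|-9\big(\max_j\Sigma_{jj}\big)^{1/2}\sqrt{(\log p)/n}\,\|\Delta\|_1\quad\text{for all }\Delta. \tag{6}
$$
By a union bound, with high probability the Gram matrix of $w_1,\dots,w_p,\epsilon/\sqrt n$ is entrywise within $C\sqrt{(\log p)/n}$ of the identity. In particular $\|X^\top\epsilon\|_\infty\le C\sqrt{\log p}$.

(a) Given $\epsilon$, the $w_k^\top\epsilon$ are i.i.d. centered normal with variance $1+o(\lambda^{-2})$. The number of nulls with $|w_k^\top\epsilon|>\lambda-1/\lambda$ is binomial with mean at most $3\nu$. So with high probability there is a set $\mathcal T\supset\mathcal S_1$ of size at most $C\nu$ outside which $|x_k^\top\epsilon|\le\lambda-1/\lambda$. In Design II we include $\mathcal C$ in $\mathcal T$.

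We now use the basic inequality for penalties below the universal level, as in Sun and Zhang (2013). For $\Delta=b-\beta$, the optimality conditions give
$$
\|X\Delta\|^2\le\epsilon^\top X\Delta+\lambda(\|\beta\|_1-\|b\|_1)\le CL\|\Delta\|-\|\Delta_{\mathcal T^c}\|_1/\lambda .
$$
Thus $\|\Delta\|_1\le C\lambda L\|\Delta\|$. Since $\nu\log^3p=o(n)$, (6) yields $\|X\Delta\|\ge c\|\Delta\|$, and (a) follows.

(b) On the same event, the bounds in (a) hold for every Lasso with one null column $k$ deleted. Its residual $r^{(k)}$, jointly with $\epsilon$, is independent of $w_k$. A Gaussian union bound gives, with high probability,
$$
\max_{k\in\mathcal S_0}|w_k^\top(r^{(k)}-\epsilon)|\le CL\sqrt{(\log p)/n}=o(1/\lambda).
$$
Variable $k$ is selected exactly when $|x_k^\top r^{(k)}|>\lambda$, and it then has the sign of $x_k^\top r^{(k)}$. Otherwise $r=r^{(k)}$.

In Design II, $w_j^\top r^{(k)}=\lambda$ for every signal, so $x_k^\top r^{(k)}=\lambda+w_k^\top r^{(k)}$ for $k\in\mathcal C$. Also $\max_k|w_k^\top\epsilon|\le C_1\sqrt{\log p}$ with high probability, for any $C_1\in(\sqrt2,C_0)$. This proves the claims specific to Design II. In both designs, $m$ lies between two conditionally binomial counts with means $(1+o(1))\nu$.

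(c) The eigenvalue bounds follow from (6) and $|\hat{\mathcal S}|\le C\nu$. The matrices $X_{\hat{\mathcal S}}$ and $W_{\hat{\mathcal S}}$ have the same span. Hence $\|Pw_k\|^2\le C\|W_{\hat{\mathcal S}}^\top w_k\|^2\le C\nu(\log p)/n$ for $k\notin\hat{\mathcal S}$, and the same bound holds for $\|P\epsilon\|^2/n$. Finally, $(I-P)y=(I-P)\epsilon$. ∎

Let $\tilde{\mathbb P}$ have density proportional to $\|(I-P)y\|^2/R^2$ with respect to $\mathbb P$. This weight is at most one because $(I-P)y=(I-P)r$, and it tends to one in probability by Lemma 2. The total variation distance between $\tilde{\mathbb P}$ and $\mathbb P$ therefore vanishes.

Fix a support $S$ and signs of the kind described in Lemma 2, and let $s=|S|$. By flipping null columns in Design I, we may take all signs positive. Let $K_S$ be the principal submatrix of $K$, and put
$$
G=W_S^\top W_S,\qquad h=K_S(b_S-\beta_S),\qquad v_j=\begin{cases}\lambda,&j\in\mathcal S_1,\\ \alpha,&j\in S\cap\mathcal S_0.\end{cases}
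$$
Then $h_k=b_k$ for null $k$. Let $\mathcal K=\{h:\beta_S+K_S^{-1}h>0\}$.

**Lemma 3.** *Under $\tilde{\mathbb P}$, condition on this support, these signs and $R$. The density of $h$ is proportional to*
$$
(1+\|h\|^2/n)^{-(n+1)/2}\exp\{-v^\top h-(v^\top h)^2/(2R^2)\}\,\mathbf 1\{h\in\mathcal K\}. \tag{7}
$$
*Moreover $G=\Xi^{-1}V\Xi^{-1}+vv^\top/R^2$, where $\Xi=(I+hh^\top/n)^{1/2}$ and $V\sim\mathrm{Wishart}_s(n+1,I/n)$ is independent of $h$. Given also $(W_S,\epsilon)$, the variables $w_k^\top r$, $k\notin S$, are independent $N(0,R^2/n)$ variables conditioned on $|x_k^\top r|\le\lambda$.*

**Proof.** The equations $X_S^\top r=\lambda\mathbf 1$ read $W_S^\top r=v$, with $r=\epsilon-W_Sh$. Their solution satisfies
$$
h=G^{-1}(W_S^\top\epsilon-v),\qquad R^2=\chi+v^\top G^{-1}v,
$$
where $\chi$ is the squared distance from $\epsilon$ to the span of $W_S$. Before selection is imposed, $G\sim\mathrm{Wishart}_s(n,I/n)$, $h\mid G\sim N(-G^{-1}v,G^{-1})$, and $\chi\sim\chi^2_{n-s}$ is independent of both.

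Selection requires $h\in\mathcal K$ and $|x_k^\top r|\le\lambda$ for $k\notin S$. Each $x_k^\top r$ equals $w_k^\top r$ or $\lambda+w_k^\top r$. This gives the last assertion, and shows that the conditional probability of these inequalities depends only on $R$.

Multiply the three densities by that probability and by $\chi/R^2$, and change variables from $\chi$ to $R^2$. Up to a function of $R$, the result on $\{h\in\mathcal K,\ \chi>0\}$ is
$$
(\chi\det G)^{(n-s)/2}\exp\{-\tfrac n2\operatorname{tr}G-\tfrac12h^\top Gh-v^\top h\}.
$$
Put $\tilde G=G-vv^\top/R^2$. Then $\chi\det G=R^2\det\tilde G$, and the support becomes $\tilde G\succ0$. The density is proportional to
$$
(\det\tilde G)^{(n-s)/2}\exp\{-\tfrac12\operatorname{tr}[(nI+hh^\top)\tilde G]\}\,\exp\{-v^\top h-(v^\top h)^2/(2R^2)\}.
$$
Thus $\tilde G\mid h\sim\mathrm{Wishart}_s(n+1,(nI+hh^\top)^{-1})$. Integrating out $\tilde G$ gives (7). ∎

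Until the end of the proof of Theorem 1 we work under this conditional law. By Markov's inequality, it suffices to treat sequences of conditioning values along which the conclusions of Lemma 2 have conditional probability tending to one. Define the scaled slacks
$$
\gamma_k=\iota h_k\quad(k\in S\cap\mathcal S_0),\qquad \gamma_k'=\iota(\lambda-|x_k^\top r|)\quad(k\in\mathcal C\setminus S).
$$

**Lemma 4.** *The point processes $\{\gamma_k\}$ and $\{\gamma_k'\}$ on $[0,\infty)$ converge jointly to $(\Gamma,\Gamma')$. The empirical law of the null $ah_k$ converges to $F$ in probability. For every $\delta>0$,*
$$
\lim_{T\to\infty}\limsup_n\tilde{\mathbb P}\Big(\sum_{k:\,T<\gamma_k\le\iota/a}\gamma_k^{-2}>\delta\Big)=0, \tag{8}
$$
*and (8) also holds for $\gamma'$.*

**Proof.** Let $x$ consist of $l$ null coordinates of $h$, with $l$ fixed. Let $h^\circ$ be $h$ with these coordinates set to zero. By (7), the density of $x$ given $h^\circ$ is proportional to
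$$
\Big(1+\frac{\|x\|^2}{n+\|h^\circ\|^2}\Big)^{-\frac{n+1}2}\exp\Big\{-\alpha\Big(1+\frac{v^\top h^\circ}{R^2}\Big)\sum_i x_i-\frac{\alpha^2(\sum_i x_i)^2}{2R^2}\Big\}\mathbf 1\{h\in\mathcal K\}.
$$
Suppose $\|h^\circ\|=O(L)$. Then $\|h^\circ\|^2$ and $v^\top h^\circ$ are $o(n)$, and the indicator equals one for bounded $x>0$. In the variable $u=ax$, the expression converges to $\prod_i\{f(u_i)/f(0)\}$, uniformly in $h^\circ$ and on bounded sets. It is dominated by $e^{-\sum_i u_i/2}$ in Design I and by $(1+\|u\|^2/(4l))^{-l}$ in Design II. So the normalizing constants converge as well.

Choose $C$ so that $\|h\|\le CL$ with high probability, and let $\mathcal G=\{\|h\|\le2CL\}$. For bounded $x$, this event lies between $\{\|h^\circ\|\le CL\}$ and $\{\|h^\circ\|\le2CL\}$. Therefore
$$
\tilde{\mathbb P}(ax\in E,\ \mathcal G)=(1+o(1))F^{\otimes l}(E), \tag{9}
$$
uniformly over the chosen coordinates and over Borel subsets $E$ of a bounded set.

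Since $\gamma_k=\nu f(0)\,ah_k$ and $m\sim\nu$, (9) shows that all factorial moment measures of $\{\gamma_k\}$, given $\mathcal G$, converge to Lebesgue measure. This gives the Poisson limit. The cases $l=1,2$ give the empirical law. The case $l=1$ bounds the intensity by a constant on $[0,\iota/a]$. The sum in (8) then has mean at most $C/T$ on $\mathcal G$.

Given $(W_S,\epsilon)$, the slacks $\lambda-|x_k^\top r|$, $k\in\mathcal C\setminus S$, are i.i.d. with a law depending only on $R$. Recall that $R^2/n=1+o(\lambda^{-2})$. Their intensity at $u/a$, uniformly for $u\in[0,1]$, is $1+o(1)$ times
$$
2(p-p_1)\phi(\lambda)e^{u}\sim\iota e^u\quad\text{(Design I)},\qquad 2\nu\phi(u)=\iota e^{-u^2/2}\quad\text{(Design II)}.
$$
The binomial Poisson approximation gives the limit $\Gamma'$, independently of $(W_S,\epsilon)$. The same intensity bound gives (8) for $\gamma'$. ∎

### 7.2 Proofs of the main results

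**Proof of Theorem 1.** The first sentence follows from Lemma 2. Draw $J_1,\dots,J_l$ uniformly without replacement from $S\cap\mathcal S_0$. We show that their pairs of pivots converge jointly to $l$ copies of $(U,U')$ that are independent given $(\Gamma,\Gamma')$. This gives convergence of all mixed moments of integrals of bounded continuous functions against $\mu_n$, and hence convergence of $\mu_n$. Below, $j$ is one of the sampled indices.

*Step 1: the inverse Gram matrix.* We use Theorem 3.2.11 of Muirhead (1982): if $O$ has $i$ orthonormal columns, then
$$
(O^\top V^{-1}O)^{-1}\sim\mathrm{Wishart}_i(n+1-s+i,\,I/n). \tag{10}
$$
Let $\vartheta=n/(n-s)$ and $\zeta(x,x')=x^\top(V^{-1}-\vartheta I)x'$. For fixed unit vectors, (10) with $i=1$ and polarization give $\mathbb E\zeta^2\le C/n$. They also give $|\zeta|\le C\sqrt{(\log n)/n}$ with probability at least $1-n^{-3}$.

Condition on $h$ with $\|h\|\le CL$, so that $\Xi=I+o(1)$ in operator norm. Put $\zeta_{jk}=\zeta(\Xi\mathbf e_j,\Xi\mathbf e_k)$. We have $\tilde G^{-1}=\Xi V^{-1}\Xi$ and $\|v\|\le CL$. Hence, with high probability and uniformly over null $k\in S$,
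$$
(\tilde G^{-1})_{jk}=\vartheta\big(\mathbf 1\{j=k\}+h_jh_k/n\big)+\zeta_{jk},\qquad(\tilde G^{-1}v)_k=\vartheta\alpha+o(1)(1+h_k),
$$
and $v^\top\tilde G^{-1}v=o(n)$. The Sherman–Morrison formula gives
$$
\Omega:=G^{-1}=\tilde G^{-1}-\frac{\tilde G^{-1}vv^\top\tilde G^{-1}}{R^2+v^\top\tilde G^{-1}v}.
$$
Since $h_j=O_p(1)$, we obtain $\Omega_{jj}=1+o_p(1)$ and $(\Omega v)_j=\alpha+o_p(a)$. For null $k\ne j$ we also obtain, uniformly in $k$,
$$
\frac{\sqrt n\,|\Omega_{jk}-\zeta_{jk}|}{\gamma_k}\le\frac{C\log n}{\sqrt n}(1+h_j)\Big(\frac1{\gamma_k}+\frac1\iota\Big)=o_p(1). \tag{11}
$$

Consider the sampled indices and any fixed number of indices with the smallest $\gamma_k$. These two sets are disjoint with high probability. Apply (10) to the span of the corresponding vectors $\Xi\mathbf e_k$, whose Gram matrix tends to $I$. By the central limit theorem and the delta method, the variables $g_{jk}=-\sqrt n\,\zeta_{jk}$ converge, given $h$, to independent standard normals.

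The remaining indices are negligible in $\max_k|g_{jk}|/\gamma_k$. For $T<\gamma_k\le\iota/a$, use $\mathbb Eg_{jk}^2\le C$ and (8). For $\gamma_k>\iota/a=\nu f(0)$, use $\max_k|g_{jk}|=O_p(\sqrt{\log n})=o_p(\nu)$. Together with (11), this shows that
$$
Y_{n,j}^\pm:=\max_{k\in S\cap\mathcal S_0,\ k\ne j}\frac{(\mp\sqrt n\,\Omega_{jk})_+}{\gamma_k\,\Omega_{jj}^{1/2}}
$$
converge jointly to copies of $Y^\pm$ with a common $\Gamma$ and independent normal marks. By Lemma 4, the sampled $ah_j$ converge to independent draws $\xi\sim F$, independently of these limits.

*Step 2: the first pivot.* For null $j$ we have $\mathbf u_j=W_S\Omega\mathbf e_j/\Omega_{jj}^{1/2}$, and so $Z=\{h_j+(\Omega v)_j\}/\Omega_{jj}^{1/2}$. Adding $t\mathbf u_j$ to $y$ leaves $r$ unchanged and adds $t\Omega\mathbf e_j/\Omega_{jj}^{1/2}$ to $h$. The signal coefficients tend to infinity and move at bounded rates. With $\kappa_n=\iota/(a\sqrt n)$, it follows that
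$$
\frac1{ad^+}=\max\{\kappa_nY_{n,j}^+,\ o_p(1)\},\qquad
\frac1{ad^-}=\max\Big\{\kappa_nY_{n,j}^-,\ \frac{\Omega_{jj}^{1/2}}{ah_j},\ o_p(1)\Big\}. \tag{12}
$$

If $\kappa=\infty$, then $ad^\pm\to0$ and $Z=O_p(a)$. The integrands in (1) tend to one, so the pivot converges to $Y^+/(Y^++Y^-)$.

If $\kappa<\infty$, then $ad^+\to D^+/\kappa$ and $ad^-\to\min(\xi,D^-/\kappa)$. Substitute $x=u/a$ in (1). In Design I, $Z/a\to1$ and the integrands tend to $e^{\mp u}$. In Design II, $Z\to\xi$. In both cases the limiting integrands are $f(\xi\pm u)/f(\xi)$, and dominated convergence gives (3).

*Step 3: the second pivot.* Adding $t\mathbf o_j$ to $y$ leaves $b$ unchanged and adds $t\mathbf o_j$ to $r$. Put $g_{jk}'=\sqrt n\operatorname{sign}(x_k^\top r)\,w_k^\top\mathbf o_j$. Constraints of unselected variables that are not represented by some $\gamma_k'$ have slack at least $c\sqrt{\log p}$ and move at bounded rates. Therefore
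$$
\frac1{d^\pm}=\max\Big\{\frac\iota{\sqrt n}\max_{k\in\mathcal C\setminus S}\frac{(\pm g_{jk}')_+}{\gamma_k'},\ o_p(1)\Big\}.
$$

Given $(X,y)$, the sampled $\mathbf o_j$ are independent uniform unit vectors, or a uniform orthonormal frame, in a space of dimension $n-s\sim n$. By Lemma 2(c), the $\mathbf o_j^\top y$ and any fixed number of the $g_{jk}'$ converge conditionally to independent standard normals. Also $\mathbb E(g_{jk}'^2\mid X,y)\le C$ and $\max_k|g_{jk}'|=O_p(\sqrt{\log p})$.

The truncation argument of Step 1 thus applies, and (1) gives the limit $U'$. Steps 1 and 2 involve only $(W_S,\epsilon)$ and the sampled indices. The present convergence holds conditionally on these, so the two sets of limits are independent.

*Step 4: the signals.* By Lemma 2, $\Omega^X$ has bounded operator norm. For $j\in\mathcal S_1$ we have $\Omega^X_{jj}\ge1/\|x_j\|^2\ge1/2$. Along $\mathbf u_j$, this gives $(d_j^-)^{-2}\le2\sum_{k\in S}(\Omega^X_{jk})^2/b_k^2$.

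Lemma 4 gives $\sum_k\gamma_k^{-2}=O_p(1)$, since the terms with $\gamma_k>\iota/a$ contribute $O(1/\nu)$. Hence
$$
\frac1{p_1}\sum_{j\in\mathcal S_1}(d_j^-)^{-2}\le\frac C{p_1}\sum_{k\in S}b_k^{-2}=O_p(\iota^2/p_1)=O_p(L^2).
$$
Also $Z_j=\{b_j+\lambda(\Omega^X\mathbf 1)_j\}/(\Omega_{jj}^X)^{1/2}\ge c(\beta_j-CL)$, which is of larger order than $L$. For a uniformly drawn signal, both $Z_J$ and $Z_Jd_J^-$ therefore tend to infinity in probability.

In (1), $I^+\le1/Z_J$ and $I^-\ge\min(d_J^-,Z_J)$. So the pivot tends to one and $A_J\to\infty$. The conditional law of $B_j$ given $(X,y)$ is the same for all selected $j$, which proves the last claim. ∎

**Proof of Lemma 1.** Probabilities are conditional on $(\Gamma,\Gamma')$, and constants may depend on these processes. If $\kappa'=0$, then $A$ and $B$ are independent half-normals, which proves the lemma in case (a). Assume $\kappa'>0$.

Let
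$$
\pi(x)=\prod_k\Phi(\Gamma_kx)=\mathbb P(Y^+\le x),\qquad\sigma(y)=\sum_k\bar\Phi(\Gamma_ky)\ge\mathbb P(Y^-\ge y).
$$
Put $c_*=-\int_0^\infty\log\Phi(x)\,dx$. Since $\Gamma_k/k\to1$ almost surely, Riemann sums and Gaussian tail bounds give
$$
-\log\pi(x)\sim c_*/x\quad(x\downarrow0),\qquad-\log\sigma(y)\sim\Gamma_1^2y^2/2\quad(y\to\infty). \tag{13}
$$
In particular $Y^\pm$ and $D^\pm$ have all moments. We need four estimates.

*(i) If $\kappa=\infty$, then*
$$
-\log\mathbb P(A\ge t)\sim\tfrac32\{c_*\Gamma_1/\bar\Phi(t)\}^{2/3}. \tag{14}
$$
*If $\kappa'=\infty$, the same holds for $B$ with $\Gamma_1'$.*

By symmetry, $\mathbb P(A\ge t)=2\mathbb P(Y^+\le\theta Y^-)$ with $\theta=\bar\Phi(t)/\Phi(t)$. Separating out an index at which $g_k\le-\Gamma_ky$ gives
$$
\bar\Phi(\Gamma_1y)\pi(x)\le\mathbb P(Y^-\ge y,\ Y^+\le x)\le2\sigma(y)\pi(x).
$$
Take $y=z\theta^{-1/3}$ and $x=z\theta^{2/3}$. By (13), the lower bound has exponent $\Gamma_1^2z^2/2+c_*/z$ on the scale $\theta^{-2/3}$. Its minimum over $z$ is $\frac32(c_*\Gamma_1)^{2/3}$.

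For the upper bound, partition the range of $\theta^{1/3}Y^-$ at points $0<z_0<\dots<z_N$. The two outer cells have exponents at least $c_*/z_0$ and $\Gamma_1^2z_N^2/2$. An inner cell has exponent at least $\Gamma_1^2z_i^2/2+c_*/z_{i+1}$. Widening and refining the partition proves (14).

*(ii) If $\kappa<\infty$, then $\mathbb P(A\ge t)\ge c\,\bar\Phi(t)$.*

Indeed $U\le F(\xi)/F(D^+/\kappa)$, and $F(\xi)$ is uniform and independent of $D^+$. So $\mathbb P(U\le u)\ge u\,\mathbb EF(D^+/\kappa)$.

*(iii) $\mathbb P(B\ge t)=O(t^{-3}\bar\Phi(t))$.*

For $\kappa'=\infty$ this follows from (i). Otherwise condition on $d^\pm=D'^\pm/\kappa'$. By (1), $U'$ is a smooth increasing bijection from $\mathbb R$ to $(0,1)$ in its normal argument $z$. Put $u=\bar\Phi(t)$ and let $z_u$ solve $U'(z_u)=u$. By symmetry, $\mathbb P(B\ge t)=2\,\mathbb E\Phi(z_u)$.

Let $\varpi=1-2\Phi(-d^-)$, so that $1/\varpi\le C(1+1/d^-)$ has all moments. Log-concavity of $\Phi$ gives $\Phi(z-d^-)\le(1-\varpi)\Phi(z)$ for $z\le0$. Hence
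$$
U'(z)\ge\varpi\,\Phi(z)/\Phi(z+d^+),\qquad z\le0. \tag{15}
$$
It follows that $\Phi(z_u)\le2u/\varpi$ always; when $z_u>0$, use $u\ge U'(0)\ge\varpi/2$.

On $E=\{\varpi\ge\sqrt u,\ d^+\le t/4\}$, this forces $z_u\le-t/2$ for large $t$. Then (15) gives $\Phi(z_u)\le u\bar\Phi(t/4)/\varpi$. Thus
$$
\mathbb E\Phi(z_u)/u\le\bar\Phi(t/4)\,\mathbb E\varpi^{-1}+2\{\mathbb E\varpi^{-2}\cdot\mathbb P(E^c)\}^{1/2}.
$$
By the moment bounds, the right side decays faster than any power of $t$.

*(iv) $B$ is unbounded and has no atoms, and $\mathbb P(B\le x)\ge cx$ for small $x$.*

For $\kappa'<\infty$, this follows from the smooth bijection in (iii) and Fatou's lemma. For $\kappa'=\infty$, unboundedness follows from (i). There are no atoms because the ratio of the two maxima equals one of countably many scaled ratios of independent normals.

For the small-ball bound when $\kappa'=\infty$, let $Y_*^\pm$ be the maxima for $\Gamma'$ over $k\ge2$. The event $Y_*^+>Y_*^-$ has probability $1/2$. On it, for $g_1'$ near $-\Gamma_1'Y_*^+$, the pivot equals $Y_*^+/(Y_*^+-g_1'/\Gamma_1')$. This passes smoothly through $1/2$, and Fatou's lemma applies again.

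*Conclusion.* The variables $A$ and $B$ are independent and unbounded, and $B$ has no atoms. So $H^\pm$ are positive and continuous. By (iv), for large $t$,
$$
H^+(t)\ge c\,t^{-2}\,\mathbb P(A\ge t+t^{-2}),\qquad H^-(t)\le\mathbb P(B\ge t).
$$
Since $\bar\Phi(t+t^{-2})\sim\bar\Phi(t)$, (ii) and (iii) give (b), and (i) gives (c) on $\{\Gamma_1<\Gamma_1'\}$. Interchanging $A$ and $B$ gives the rest of (c). ∎

**Proof of Theorem 2.** By Theorem 1 and the Skorokhod representation, we may assume that almost surely $\mu_n\to\mu$, $m/p_1\to\rho$, and the empirical law of the signal statistics escapes to $+\infty$. The functions $H^\pm$ are continuous and monotone. So the estimate in (2) and the FDP at threshold $t$ converge to $Q^-(t)$ and $Q^+(t)$, uniformly for bounded $t>0$. Define
$$
\tau_1=\inf\{t\ge0:Q^-(t)\le q\},\qquad\tau_2=\inf\{t>0:Q^-(t)<q\}<\infty .
$$

Any $t$ with $Q^-(t)<q$ eventually satisfies (2). Any finite limit point of thresholds satisfying (2) is at least $\tau_1$. Since $Q^+$ is continuous and nonincreasing,
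$$
Q^+(\tau_2)\le\liminf_n\mathrm{FDP}\le\limsup_n\mathrm{FDP}\le Q^+(\tau_1).
$$
By Fatou's lemma, the corresponding bounds hold for expectations.

(a) Here $Q^+=Q^-$ is strictly decreasing, with value $\rho/(2+\rho)$ at zero. Both bounds equal $\min\{q,\rho/(2+\rho)\}$.

For the other parts, let $\mathcal H$ be the event that $H^-(t)/H^+(t)\to0$. By Lemma 1, when $\kappa'>0$ its probability is $1$ if $\kappa<\infty$ and $1/2$ if $\kappa=\infty$.

(b) Since $Q^-$ is positive and continuous, $\tau_2\to\infty$ as $q\downarrow0$, and $Q^-(\tau_2)=q$ for small $q$. On $\mathcal H$,
$$
Q^+(\tau_2)/q=H^+(\tau_2)/H^-(\tau_2)\to\infty .
$$
Fatou's lemma gives (4).

(c) For a fixed design and fixed $\kappa,\kappa'$, the functions $H^\pm$ do not depend on $\rho$. On $\mathcal H$, choose $t_0>0$ with $H^-(t_0)<qH^+(t_0)$. Then $Q^-(t_0)<q$ for every $\rho$. Hence $Q^+(\tau_2)\ge Q^+(t_0)$, which tends to one as $\rho\to\infty$. Taking expectations proves (c), and also the lower bound in (d).

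(d) Off $\mathcal H$, Lemma 1 gives $\Lambda=\sup_{t\ge0}H^+(t)/H^-(t)<\infty$. So $Q^+(\tau_1)\le\Lambda Q^-(\tau_1)\le\Lambda q$. The upper bound holds with $\varepsilon(q)=\mathbb E[\min(1,\Lambda q)\mathbf 1_{\mathcal H^c}]$. ∎

**Proof of Theorem 3.** Here $\kappa=\kappa'=\infty$. Fix $z>0$ and $t>\sup_{[0,z]^2}|\psi|$. The set $\{\psi\le-t\}$ lies in the closed set $\mathcal N=\{(x,x'):x\le x',\ x'\ge z\}$. Let $\mathcal O$ be the interior of $\{\psi>t\}$, and put
$$
E_q=\{\mu(\mathcal O)>1/2,\ \mu(\mathcal N)<q/2\}.
$$
By Theorem 1, all but $o_p(p_1)$ signals have $M_j\ge t$. Under a Skorokhod representation, the portmanteau theorem shows that on $E_q$ the threshold $t$ eventually satisfies (2). At least $m/2$ nulls are then reported, so
$$
\liminf_n\mathrm{FDR}\ge\frac{\rho}{2+\rho}\,\mathbb P(E_q). \tag{16}
$$

Let $\mathcal F$ be generated by $\Gamma'$ and $(\Gamma_k)_{k\ge2}$. Given $\mathcal F$, the point $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Let $\eta=\max(Y^+,Y^-)/\min(Y^+,Y^-)$, and define $\eta'$ likewise for the second pivot. Then $A\le B$ exactly when $\eta\le\eta'$.

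With $\bar Y=\max_{k\ge2}|g_k|/\Gamma_k$, we have $\eta\ge|g_1|/(\Gamma_1\bar Y)$. Using $\mathbb P(|g_1|\le x)\le x$, we obtain
$$
\mu(\mathcal N)\le\Gamma_1\Theta_z,\qquad\Theta_z=\mathbb E(\bar Y\mid\mathcal F)\ \mathbb E(\eta'\mathbf 1\{B\ge z\}\mid\mathcal F).
$$
By (14), $\eta'$ is conditionally integrable. So $\Theta_z$ is positive and finite, and decreases to zero as $z\to\infty$.

As $\Gamma_1\downarrow0$ with everything else fixed, $A\to\infty$ and hence $\mu(\mathcal O)\to1$. For small $q$, the event $E_q$ therefore contains $\{\Gamma_1<q/(2\Theta_z)\}$, and
$$
\liminf_{q\downarrow0}q^{-1}\mathbb P(E_q\mid\mathcal F)\ge\frac1{2\Gamma_2\Theta_z}.
$$
Apply Fatou's lemma in (16). Then let $z\to\infty$ by monotone convergence to obtain (4). ∎

**Proof of Theorem 4.** The first term of $M_j^\circ$ is the absolute normal quantile of (1) with $d^-=|b_j|/(\Omega^X_{jj})^{1/2}$ and $d^+=\infty$. The second corresponds to $d^\pm=\infty$. For nulls, $\Omega^X_{jj}=\Omega_{jj}$.

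Steps 2 and 3 of the proof of Theorem 1 thus apply with the constraints of all other variables deleted. They give the limit with $\kappa=\kappa'=0$, whatever the sparsity. Step 4 still applies, because deleting constraints only increases $d^-$. The proof of Theorem 2(a) now gives the limit of the FDP. With high probability a fixed threshold satisfies (2), so the fraction of signals reported tends to one. ∎
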